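\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}

\newcommand{\mocha}{\textsc{Mocha}\xspace}
\newcommand{\cocoa}{\textsc{CoCoA}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\bR}{\mathcal{R}}
\newcommand{\bH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Federated Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \mocha method of Smith, Chiang, Sanjabi and Talwalkar converges even when nodes solve their subproblems inexactly or drop out at random. The rate is linear for smooth losses and $O(1/H)$ after $H$ rounds for Lipschitz losses. In this work, we derive both guarantees, and their duality-gap versions, from one exact formula for the optimal value of the local subproblems. The proof is self-contained. It does not use strong convexity of the conjugate losses, and it has no trial update or interpolation weight to choose. We also correct a normalization error in the original statement for Lipschitz losses.
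\end{abstract}

\section{Introduction}

Federated multi-task learning fits related models to data held on many unreliable devices. The \mocha method~\cite{mocha} works on the dual problem. In each round, every node approximately minimizes a local subproblem, and a central node combines the updates. A convergence proof must answer two questions.

\begin{enumerate}[leftmargin=*]
\item \textbf{Available Progress}: How large is the total decrease $\delta$ of the subproblems when all of them are solved exactly?
\item \textbf{Realized Progress}: How much of $\delta$ reaches the global objective when nodes straggle or fail?
\end{enumerate}

The second question is settled by linearity of expectation, so the work lies in the first. Earlier proofs bound $\delta$ from below by constructing a trial update. We compute it. Let $F\ge 0$ be the Fenchel--Young residual of the losses, viewed as a function of the predictions. At the current predictions $z$, its value is the duality gap. At the predictions $y$ that exact local solves would produce, the optimality condition gives
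\[
\delta = F(y)+q,
\]
where $q$ is the quadratic term of the subproblems. It remains to compare $F(z)$ with $F(y)$. Since $F$ is the total loss plus an affine function, the hypothesis on the losses makes this comparison directly.

\subsection{Contributions}

First, we prove the linear rate of \cite[Theorem 1]{mocha}, with the constant obtained there, by two substitutions into the definition of smoothness. Second, we obtain the Lipschitz rate of \cite[Theorem 2]{mocha} from the same formula, the Cauchy--Schwarz inequality and one integral. Finally, we identify the normalizations under which the printed constants of those theorems hold, and show that they cannot be omitted. The contribution is the proof; we do not claim new rates.

\section{Related Work}

\paragraph{Primal-Dual Analyses.}
The proofs in~\cite{mocha} pass through five lemmas and defer their main steps to the analyses of \cocoa~\cite{ma,cocoa}. These descend from the analysis of dual coordinate ascent by Shalev-Shwartz and Zhang~\cite{sdca}, which a recent exposition also follows~\cite{note}. That argument converts smoothness of the losses into strong convexity of their conjugates. It then evaluates the subproblem part of the way toward a negative subgradient of the loss, and tunes the interpolation weight to control a remainder. We keep from this line of work the majorization step (Lemma~\ref{lem:descent}), the expression of the gap as a Fenchel--Young residual, the bound on the initial error and the use of tail averages. We replace its central estimate.

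\paragraph{Inexact Proximal Methods.}
The shortest earlier route we know evaluates the subproblem on the segment from the iterate to a global minimizer, following Nesterov~\cite{nesterov}. Lee and Wright~\cite{leewright} develop it for subproblems solved to a relative accuracy, and Lee and Chang~\cite{leechang} apply their theory to distributed dual problems. Karimireddy, Stich and Jaggi~\cite{ksj1,ksj2} give related analyses that allow randomized solvers and use a rescaling of the subproblem. Applied to \mocha, the segment argument again needs strong convexity of the conjugates and a tuned weight, and the duality gap needs a different endpoint or a further argument. Our proof has none of these steps.

\paragraph{Moreau Envelopes.}
The tools we use in their place are known. The formula for $\delta$ is an instance of Moreau's decomposition~\cite{moreau}: it says that $\delta$ is a Moreau envelope of $F$. Lemma~\ref{lem:gap} is a form of the usual comparisons between a function and its envelope; compare \cite[Lemma 10]{fedexprox} for smooth functions and \cite[Fact 1]{asi} for Lipschitz functions. Wu and Wang~\cite{wuwang} take a different proximal view of \cocoa, relating it to ADMM. Our recursion for Lipschitz losses is of the type treated in \cite[Lemma 6]{leewright}, and we solve it by the standard comparison with an integral, as in variable drift analysis~\cite{johannsen}. To our knowledge, the envelope formula has not previously been used to prove the guarantees of \cocoa or \mocha.

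\section{Federated Multi-Task Learning}

The theorems of~\cite{mocha} concern the update of the task weights while the task relationship matrix is held fixed. We recall that setting and omit the fixed matrix from the notation.

\subsection{Problem Setup}

Node $t\in[m]$ holds data $X_t\in\R^{d\times n_t}$. Let $n=\sum_t n_t$ and $X=\mathrm{Diag}(X_1,\dots,X_m)$. Data point $i\in[n]$ has a convex loss $\ell_i:\R\to\R$, into which we absorb its label. The primal and dual objectives, both to be minimized, are
\[
\bP(w)=\sum_{i=1}^n \ell_i\big((X^\top w)_i\big)+\bR(w),
\qquad
\bD(\alpha)=g(\alpha)+\bR^*(X\alpha),
\qquad
g(\alpha):=\sum_{i=1}^n\ell_i^*(-\alpha_i),
\]
where $\bR$ is a closed, proper, convex regularizer on $\R^{md}$. We write $\alpha^\star$ for a minimizer of $\bD$.

\begin{assumption}\label{asm:reg}
For some symmetric positive definite $M$, the function $\bR^*$ is $1$-smooth with respect to $M$. Thus, with $w(\alpha):=\nabla\bR^*(X\alpha)$, for all $\alpha,\Delta\in\R^n$,
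\begin{equation}\label{eq:reg}
0\le \bR^*(X\alpha+X\Delta)-\bR^*(X\alpha)-\ip{w(\alpha)}{X\Delta}\le\tfrac12\|X\Delta\|_M^2 .
\end{equation}
\end{assumption}

This is \cite[Assumption 1]{mocha}, which is stated there both in this form and as strong convexity of $\bR$. The duality gap is $G(\alpha):=\bP(w(\alpha))+\bD(\alpha)$.

\subsection{The Federated Update}

\paragraph{Parameters.}
Let $M_t$ be the $t$-th diagonal block of $M$. Given $\sigma'>0$, define
\[
B:=\sigma'\,\mathrm{Diag}\big(X_1^\top M_1X_1,\dots,X_m^\top M_mX_m\big).
\]
As in~\cite{mocha}, the parameter $\sigma'$ and the aggregation parameter $\gamma\in(0,1]$ must satisfy
\begin{equation}\label{eq:safe}
\gamma\|X\Delta\|_M^2\le\|\Delta\|_B^2\qquad\text{for all }\Delta\in\R^n .
\end{equation}
Let $\sigma_t$ be the largest eigenvalue of $X_t^\top M_tX_t$, and put $\sigma_{\max}:=\max_t\sigma_t$ and $\sigma:=\sum_t\sigma_tn_t$.

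\paragraph{Local subproblems.}
At a point $\alpha$ with $\bD(\alpha)<\infty$, let $z:=X^\top w(\alpha)$ and
\begin{equation}\label{eq:Q}
Q(\Delta):=g(\alpha+\Delta)-g(\alpha)+\ip{z}{\Delta}+\tfrac12\|\Delta\|_B^2 .
\end{equation}
This function separates across nodes as $Q(\Delta)=\sum_tQ_t(\Delta_t)$ with $Q_t(0)=0$. Up to an additive constant, $Q_t$ is the subproblem $\mathcal G_t^{\sigma'}$ of~\cite{mocha}. Let $\Delta^\star$ minimize $Q$, so that $\Delta_t^\star$ minimizes $Q_t$, and set
\[
\delta(\alpha):=-Q(\Delta^\star)\ge0 .
\]
The method starts from $\alpha^{(0)}=0$, where $\bD$ is assumed finite. In round $h$, node $t$ returns an approximate minimizer $\Delta_t^{(h)}$ of its subproblem at $\alpha^{(h)}$, and $\alpha^{(h+1)}=\alpha^{(h)}+\gamma\Delta^{(h)}$.

\section{Convergence Analysis}

We use the model of stragglers and dropped nodes from~\cite{mocha}.

\begin{definition}[Local accuracy]\label{def:theta}
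The accuracy of node $t$ in round $h$ is the number $\theta_t^h$, required to lie in $[0,1]$, such that $Q_t(\Delta_t^{(h)})=(1-\theta_t^h)\,Q_t(\Delta_t^\star)$. If $Q_t(\Delta_t^\star)=0$, we take $\theta_t^h=0$.
\end{definition}

\begin{assumption}\label{asm:drop}
Let $\bH_h$ be the history of the iterates up to $\alpha^{(h)}$. For every $t$ and $h$,
\[
\mathbb P[\theta_t^h=1\mid\bH_h]\le p_{\max}<1,
\qquad
\E[\theta_t^h\mid\bH_h,\ \theta_t^h<1]\le\Theta_{\max}<1 .
\]
\end{assumption}

The conditioning of the first probability on $\bH_h$ is implicit in~\cite{mocha}, whose Lemma 3 uses it. Without it, a node could leave forever with probability $1/2$. No independence between nodes is needed. Write
\[
\bar\Theta:=p_{\max}+(1-p_{\max})\Theta_{\max},
\qquad
a:=\gamma(1-\bar\Theta),
\qquad
e_h:=\E\big[\bD(\alpha^{(h)})-\bD(\alpha^\star)\big].
\]
We begin with smooth losses.

\begin{theorem}\label{thm:smooth}
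Let Assumptions~\ref{asm:reg} and~\ref{asm:drop} hold, let each $\ell_i$ be $(1/\mu)$-smooth, and put $s:=\mu/(\mu+\sigma'\sigma_{\max})$. For every $H\ge0$,
\[
e_H\le(1-as)^He_0,
\qquad
\E\,G(\alpha^{(H)})\le\frac{e_H}{as}.
\]
In particular, under the normalization $e_0\le n$, we have $e_H\le\epsilon$ whenever
\[
H\ge\frac{1}{\gamma(1-\bar\Theta)s}\log\frac n\epsilon .
\]
\end{theorem}

For Lipschitz losses, such as the hinge loss, the rate is sublinear.

\begin{theorem}\label{thm:lip}
Let Assumptions~\ref{asm:reg} and~\ref{asm:drop} hold, and let each $\ell_i$ be $L$-Lipschitz. Suppose that $C:=4L^2\sigma\sigma'>0$, and put $h_*:=a^{-1}[\log(2e_0/C)]_+$. For every $H>h_*$,
\begin{equation}\label{eq:last}
e_H\le\frac{2C}{a(H-h_*)} .
\end{equation}
Moreover, suppose that $\epsilon>0$ and that the integers $H_0,H$ satisfy
\begin{equation}\label{eq:thresholds}
H_0\ge h_*+\frac{4C}{a\epsilon},
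\qquad
H\ge H_0+\frac1a\max\Big(1,\frac C\epsilon\Big).
\end{equation}
Then the averages $\bar\alpha$ of $\alpha^{(h)}$ and $\bar w$ of $w(\alpha^{(h)})$ over $H_0<h\le H$ satisfy
\[
\E[\bD(\bar\alpha)-\bD(\alpha^\star)]\le\epsilon/2,
\qquad
\E[\bP(\bar w)+\bD(\bar\alpha)]\le\epsilon .
\]
\end{theorem}

When $\bR$ is quadratic, $\bar w=w(\bar\alpha)$ and the last bound reads $\E\,G(\bar\alpha)\le\epsilon$. Both theorems are proved in Appendix~\ref{app:proofs}. The following remarks compare them with the statements in~\cite{mocha}, where $\gamma=1$.

\begin{remark}\label{rem:norm}
Theorem~\ref{thm:smooth} gives \cite[Theorem 1]{mocha} with the value of $s$ found in its proof. That proof quotes the bound $e_0\le n$ from~\cite{cocoa}. The bound is necessary, since it is the conclusion of the theorem for $\epsilon=n$ and $H=0$. It holds under the customary conventions that $\ell_i\ge0$, $\ell_i(0)\le1$ and $\bR$ is minimized at $0$; see Appendix~\ref{app:smooth}.
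\end{remark}

\begin{remark}\label{rem:scale}
With $C':=4L^2\sigma\sigma'/n^2$, the conditions printed in \cite[Theorem 2]{mocha} are
\begin{equation}\label{eq:printed}
H_0\ge\Big[1+\frac1a\log\frac{2e_0}{C'}\Big]_++\frac{4C'}{a\epsilon},
\qquad
H\ge H_0+\frac1a\max\Big(2,\frac{C'}{\epsilon}\Big),
\end{equation}
after correcting the sign of the initial error inside the logarithm. The factor $n^{-2}$ belongs to the averaged loss $\frac1n\sum_i\ell_i$. For that objective, Theorem~\ref{thm:lip} applies with Lipschitz constant $L/n$. Then $C=C'$ and \eqref{eq:printed} implies \eqref{eq:thresholds}, so we recover the printed guarantee. For the summed loss displayed in~\cite{mocha}, $C'$ must be replaced by $C$. Appendix~\ref{app:example} shows that the statement is otherwise false.
\end{remark}

\section{Discussion}

Both guarantees for \mocha follow from the value of the subproblems at their own minimizer, a point already present in the definition of local accuracy. The losses enter only through a comparison of $F$ at two points, and the network enters only through the number $a$. If one wants just the dual bound in Theorem~\ref{thm:smooth} and quotes the duality between smoothness and strong convexity, the segment argument of~\cite{nesterov,leewright} has about the same length as ours. For that bound, the simplification is the removal of this prerequisite and of the trial update. For the full result, one inequality, \eqref{eq:master} below, gives the dual error and the duality gap for both classes of losses.

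{\small
\begin{thebibliography}{99}

\bibitem{asi}
H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Stochastic bias-reduced gradient methods.
arXiv:2106.09481, 2021.

\bibitem{johannsen}
D.~Johannsen.
\emph{Random Combinatorial Structures and Randomized Search Heuristics}.
PhD thesis, Universit\"at des Saarlandes, 2010.

\bibitem{ksj1}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi.
Adaptive balancing of gradient and update computation times using global geometry and approximate subproblems.
In \emph{AISTATS}, PMLR 84:1204--1213, 2018.

\bibitem{ksj2}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi.
Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients.
arXiv:1806.00413, 2018.

\bibitem{leechang}
C.-p. Lee and K.-W. Chang.
Distributed block-diagonal approximation methods for regularized empirical risk minimization.
\emph{Machine Learning}, 109(4):813--852, 2020.

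\bibitem{leewright}
C.-p. Lee and S.~J. Wright.
Inexact successive quadratic approximation for regularized optimization.
\emph{Computational Optimization and Applications}, 2019. arXiv:1803.01298.

\bibitem{fedexprox}
H.~Li, K.~Acharya, and P.~Richt\'arik.
The power of extrapolation in federated learning.
arXiv:2405.13766, 2024.

\bibitem{ma}
C.~Ma, V.~Smith, M.~Jaggi, M.~I. Jordan, P.~Richt\'arik, and M.~Tak\'a\v{c}.
Adding vs.\ averaging in distributed primal-dual optimization.
In \emph{ICML}, 2015.

\bibitem{moreau}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{nesterov}
Y.~Nesterov.
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem{rock}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

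\bibitem{sdca}
S.~Shalev-Shwartz and T.~Zhang.
Stochastic dual coordinate ascent methods for regularized loss minimization.
\emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\bibitem{mocha}
V.~Smith, C.-K. Chiang, M.~Sanjabi, and A.~Talwalkar.
Federated multi-task learning.
In \emph{NIPS}, 2017. arXiv:1705.10467.

\bibitem{cocoa}
V.~Smith, S.~Forte, C.~Ma, M.~Tak\'a\v{c}, M.~I. Jordan, and M.~Jaggi.
CoCoA: A general framework for communication-efficient distributed optimization.
\emph{Journal of Machine Learning Research}, 2018. arXiv:1611.02189.

\bibitem{note}
Variance reduction note 8: The convergence of SDCA.
arXiv:2612.09836, 2026.

\bibitem{wuwang}
R.~Wu and A.~Wang.
On the relationship between CoCoA and ADMM for distributed empirical risk minimization.
arXiv:2502.00470, 2025.

\end{thebibliography}
}

\appendix

\section{Preliminaries}

\paragraph{Notation.}
We write $[x]_+=\max(x,0)$, and $\|u\|_A^2=u^\top Au$ for positive semidefinite $A$. A differentiable convex function $f$ is $(1/\mu)$-smooth if
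\[
f(y+u)\le f(y)+\ip{\nabla f(y)}{u}+\frac{\|u\|^2}{2\mu}\qquad\text{for all }y,u.
\]

\paragraph{Convexity.}
We use three elementary facts \cite[Sections 12 and 23]{rock}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A convex function $\ell:\R\to\R$ satisfies $\ell(u)=\sup_v\{uv-\ell^*(v)\}$.
\item If $w=\nabla\bR^*(v)$, then $\bR(w)+\bR^*(v)=\ip wv$.
\item If $x$ minimizes $f_1+f_2$, where $f_1$ is proper and convex and $f_2$ is differentiable and convex, then $x$ also minimizes $f_1+\ip{\nabla f_2(x)}{\cdot}$.
\end{enumerate}
Because each $\ell_i$ is finite, $\ell_i^*$ is closed and grows superlinearly. Hence the minimizers $\alpha^\star$ and $\Delta^\star$ exist.

\section{Convergence Analysis}\label{app:proofs}

Fix $\alpha$ with $\bD(\alpha)<\infty$. For $u\in\R^n$, define the Fenchel--Young residual
\begin{equation}\label{eq:F}
F(u):=\sum_{i=1}^n\big[\ell_i(u_i)+\ell_i^*(-\alpha_i)+\alpha_iu_i\big]
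=\sup_{\Delta}\big\{g(\alpha)-g(\alpha+\Delta)-\ip u\Delta\big\}.
\end{equation}
The second expression is fact (i) with $v=-\alpha_i-\Delta_i$. Taking $\Delta=0$ shows that $F\ge0$. We also have
\begin{equation}\label{eq:weak}
G(\alpha)=F(z)\ge\bD(\alpha)-\bD(\alpha^\star).
\end{equation}
The equality is fact (ii). The inequality is weak duality: take $\Delta=\alpha^\star-\alpha$ and use the lower bound in~\eqref{eq:reg}.

The first lemma computes the available progress. Set
\[
y:=z+B\Delta^\star,\qquad q:=\tfrac12\|\Delta^\star\|_B^2 .
\]

\begin{lemma}\label{lem:identity}
We have $\delta(\alpha)=F(y)+q$ and $-\Delta^\star\in\partial F(y)$.
\end{lemma}

\begin{proof}
The differentiable part $\ip z\Delta+\frac12\|\Delta\|_B^2$ of $Q$ has gradient $y$ at $\Delta^\star$. By fact (iii), $\Delta^\star$ attains the supremum in~\eqref{eq:F} at $u=y$. The corresponding affine function of $u$ therefore supports $F$ at $y$, and its slope is $-\Delta^\star$. Its value there is
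\[
F(y)=g(\alpha)-g(\alpha+\Delta^\star)-\ip z{\Delta^\star}-2q=\delta(\alpha)-q.\qedhere
\]
\end{proof}

The second lemma passes from $y$ to $z$. For $x\ge0$, define
\[
\varphi(x):=sx\quad\text{for smooth losses},
\qquad
\varphi(x):=\begin{cases}x^2/(2C),&x\le C\\ x-C/2,&x\ge C\end{cases}
\quad\text{for Lipschitz losses}.
\]
In both cases $\varphi$ is convex and strictly increasing.

\begin{lemma}\label{lem:gap}
In the setting of either theorem, $\varphi(G(\alpha))\le\delta(\alpha)$.
\end{lemma}

\begin{proof}
\emph{Smooth losses.} Let $\kappa:=\sigma'\sigma_{\max}/\mu$, so that $0\preceq B\preceq\kappa\mu I$ and $s=1/(1+\kappa)$. The function $F$ is $(1/\mu)$-smooth and $\nabla F(y)=-\Delta^\star$, so
\[
0\le F(y+u)\le F(y)-\ip{\Delta^\star}{u}+\frac{\|u\|^2}{2\mu}.
\]
Taking $u=\mu\Delta^\star$ gives $\frac\mu2\|\Delta^\star\|^2\le F(y)$, and hence $q\le\kappa F(y)$. Taking $u=z-y=-B\Delta^\star$, for which $\|u\|^2\le2\kappa\mu q$, gives
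\[
G(\alpha)\le F(y)+2q+\kappa q\le(1+\kappa)\big(F(y)+q\big)=\delta(\alpha)/s .
\]

\emph{Lipschitz losses.} Finiteness of $\ell_i^*(-\alpha_i)$ forces $|\alpha_i|\le L$, so each summand of $F$ is $2L$-Lipschitz. The vector $v:=2L\,\mathrm{sign}(B\Delta^\star)$ satisfies $\|v\|_B^2\le4L^2\sigma'\sum_t\sigma_tn_t=C$. By Cauchy--Schwarz,
\[
G(\alpha)\le F(y)+2L\|y-z\|_1=F(y)+\ip v{B\Delta^\star}\le F(y)+\sqrt{2Cq}.
\]
Since $\varphi$ is increasing, $1$-Lipschitz and at most $x^2/(2C)$, we get $\varphi(G(\alpha))\le F(y)+q=\delta(\alpha)$.
\end{proof}

The last lemma accounts for stragglers and dropped nodes.

\begin{lemma}\label{lem:descent}
In the setting of either theorem, for every $h\ge0$,
\begin{equation}\label{eq:master}
e_h-e_{h+1}\ \ge\ a\,\varphi\big(\E\,G(\alpha^{(h)})\big)\ \ge\ a\,\varphi(e_h).
\end{equation}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha^{(h)}$ and $\Delta=\Delta^{(h)}$. Convexity of $g$ and \eqref{eq:reg}, followed by \eqref{eq:safe} and Definition~\ref{def:theta}, give
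\begin{align*}
\bD(\alpha+\gamma\Delta)-\bD(\alpha)
&\le\gamma\big[g(\alpha+\Delta)-g(\alpha)+\ip z\Delta\big]+\tfrac{\gamma^2}{2}\|X\Delta\|_M^2\\
&\le\gamma Q(\Delta)=\gamma\sum_t(1-\theta_t^h)\,Q_t(\Delta_t^\star).
\end{align*}
Each $Q_t(\Delta_t^\star)$ is nonpositive and determined by $\bH_h$. In particular, the dual error always lies in $[0,e_0]$. Assumption~\ref{asm:drop} gives
\[
\E[1-\theta_t^h\mid\bH_h]\ge(1-p_{\max})(1-\Theta_{\max})=1-\bar\Theta,
\]
so $e_h-e_{h+1}\ge a\,\E\,\delta(\alpha^{(h)})$. Now apply Lemma~\ref{lem:gap}, Jensen's inequality and~\eqref{eq:weak}.
\end{proof}

\subsection{Smooth Losses: Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

With $\varphi(x)=sx$, inequality~\eqref{eq:master} gives $e_{h+1}\le(1-as)e_h$ and $as\,\E\,G(\alpha^{(h)})\le e_h$. If $e_0\le n$, then $e_H\le n\exp(-asH)$, which yields the stated number of rounds. \qed

\medskip
Under the conventions of Remark~\ref{rem:norm} we have $w(0)=0$, so \eqref{eq:weak} gives $e_0\le\sum_i[\ell_i(0)-\inf\ell_i]\le n$.

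\subsection{Lipschitz Losses: Proof of Theorem~\ref{thm:lip}}

For~\eqref{eq:last} we may assume that $e_H>0$. The sequence $e_h$ is nonincreasing and $\varphi$ is increasing, so \eqref{eq:master} gives
\begin{equation}\label{eq:integral}
aH\le\sum_{h=0}^{H-1}\frac{e_h-e_{h+1}}{\varphi(e_h)}
\le\int_{e_H}^{e_0}\frac{dx}{\varphi(x)}
\le\frac{2C}{e_H}+\Big[\log\frac{2e_0}{C}\Big]_+ .
\end{equation}
The last two terms bound the contributions of $x\le C$ and $x\ge C$, respectively. Rearranging proves~\eqref{eq:last}.

Now assume~\eqref{eq:thresholds}. Then $e_h\le\epsilon/2$ for all $h\ge H_0$, and convexity of $\bD$ gives the bound for $\bar\alpha$. Let $\bar G$ be the average of $\E\,G(\alpha^{(h)})$ over $H_0<h\le H$. Summing~\eqref{eq:master} over these rounds and using convexity of $\varphi$, we obtain
\[
\varphi(\bar G)\le\frac{\epsilon/2}{a(H-H_0)}\le\min\Big(\frac\epsilon2,\frac{\epsilon^2}{2C}\Big)\le\varphi(\epsilon).
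\]
Hence $\E[\bP(\bar w)+\bD(\bar\alpha)]\le\bar G\le\epsilon$, by convexity of $\bP$ and $\bD$. \qed

\subsection{Asymptotic Convergence}

Suppose that Assumption~\ref{asm:drop} is replaced by $\gamma\,\E[1-\theta_t^h\mid\bH_h]\ge a_h$ for all $t$, with deterministic $a_h\ge0$. Then \eqref{eq:master} holds with $a_h$ in place of $a$. As in~\eqref{eq:integral}, we get $\sum_{h<H}a_h\le\int_{e_H}^{e_0}dx/\varphi(x)$ whenever $e_H>0$. Thus $e_H\to0$ if $\sum_ha_h=\infty$, for either class of losses. This covers the two regimes of \cite[Corollary 8]{mocha}, in which $a_h$ is eventually bounded away from zero or $a_h=\omega(1/h)$.

\section{The Scaling of the Lipschitz Bound}\label{app:example}

We show that the conditions~\eqref{eq:printed} do not ensure $\E[\bD(\bar\alpha)-\bD(\alpha^\star)]\le\epsilon$ for the summed loss. Take $d=1$ and $m=n=20$. Node $t$ holds the single point $X_t=(-1)^t$ with the hinge loss $\ell_t(u)=[1-u]_+$, so $L=1$. Let
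\[
M=I+\tfrac{399}{20}\mathbf 1\mathbf 1^\top,
\qquad
\bR(w)=\tfrac12w^\top M^{-1}w,
\qquad
\gamma=1,
\qquad
\sigma'=400/M_1 .
\]
The largest eigenvalue of $M$ is $400$ and $B=400I$, so $\sigma'$ is the smallest value allowed by~\eqref{eq:safe}. We have $\sigma\sigma'=8000$ and $C'=80$. Let every node solve its subproblem exactly, so that $a=1$.

The dual objective is $\bD(\alpha)=\frac12\|X\alpha\|_M^2-\sum_t\alpha_t$ on $[0,1]^{20}$. Since $M\succeq I$ and $MX\mathbf 1=X\mathbf 1$, it is minimized at $\alpha^\star=\mathbf 1$, and
\[
\bD(r\mathbf 1)-\bD(\alpha^\star)=10(1-r)^2\qquad(0\le r\le1).
\]
In particular, $e_0=10$. The iterates are $\alpha^{(h)}=r_h\mathbf 1$ with $r_0=0$ and $r_{h+1}=r_h+(1-r_h)/400$, so $r_h\le h/400$. For $\epsilon=5$, the conditions~\eqref{eq:printed} allow $H_0=64$ and $H=80$. But then $\bar\alpha=\bar r\mathbf 1$ with $\bar r\le1/5$, and its dual error is at least $6.4>\epsilon$.

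\end{document}
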